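# Power-law avalanches in noisy rank-2 excitatory-inhibitory spiking networks with small decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-2 excitatory-inhibitory (EI) spiking networks compute where a stable inhibitory boundary meets an unstable excitatory one. Here we ask what happens when noise keeps pushing the latent state over the unstable boundary. Each push sets off an avalanche of spikes, and we determine the statistics of these avalanches. We consider any fixed number of leaky integrate-and-fire neurons with instantaneous synapses, non-degenerate white current noise, and no additional self-reset. Neurons within a population share their boundary slope, decoder and noise amplitude, and all EI pairs have the same noise correlation. We prove that, for small decoders and with inhibition firing first, the expected number of avalanches with at least $n$ excitatory spikes falls as $n^{-\kappa}$, over a range that diverges as the decoders shrink. The slopes need only satisfy the stability inequality. The exponent is a ratio of two angles set by the noise. It equals $1/2$, corresponding to the classical size exponent $3/2$, whenever the two boundaries jitter equally strongly. For inhibition of finite speed, we obtain an exact equation for $\kappa$ and a critical speed at which it vanishes. This speed lies strictly above the one needed to prevent runaway excitation.

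## 1 Introduction

Cortical activity often comes in bursts of widely different sizes. These neuronal avalanches have been reported to follow a power law with exponent close to $3/2$ (Beggs and Plenz, 2003). The usual explanation is a critical branching process (Harris, 1963), which requires some mechanism to hold the recurrent gain at a special value.

Podlaski and Machens (2024) proposed a network that seems to have little to do with such bursts. In their rank-2 EI network, the thresholds of each population form a boundary in a two-dimensional latent space. The inhibitory boundary attracts the latent state, the excitatory boundary repels it, and the output is read off where the two cross. The crossing is stable if the inhibitory boundary is steeper and inhibitory neurons fire first. Current noise makes both boundaries jitter (see also Calaim et al., 2022).

This picture raises two questions. The first concerns the jitter. A moving excitatory boundary can catch the latent state at some distance from the crossing, and excitation then feeds on itself until inhibition stops it. How large are the resulting bursts? The second concerns the firing order. If inhibition has only a finite speed advantage, how large must that advantage be for the bursts to remain typically small?

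We answer both questions for small decoders, the regime in which the noise-free network is most precise. We first show that the latent state moves in a wedge, reflects off one side, and jumps when it touches the other. We then state our main theorem, which gives the avalanche exponent and the critical speed of inhibition in terms of two angles of this wedge. Finally, we prove the theorem for the spiking network itself, with its leak, discrete spikes, time-varying input and competition between neurons. Earlier work on avalanches and on diffusions in wedges is compared with ours in the Discussion.

## 2 Noise pushes the latent state over the unstable boundary

### 2.1 Two gaps determine when the network fires

We write $u=y^E$ and $v=-y^I$ for the magnitudes of the two latent readouts. Between spikes, $\dot u=-u$ and $\dot v=-v$. The voltages of the $N^I$ inhibitory and $N^E$ excitatory neurons are

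$$
V_i^I=\mathbf F_i^{I\top}\mathbf x+E_i^{IE}u-E_i^{II}v+\tilde\eta_i^I,\qquad
V_j^E=\mathbf F_j^{E\top}\mathbf x+E_j^{EE}u-E_j^{EI}v+\tilde\eta_j^E .
$$

Here $\mathbf x$ is the filtered input, the $\tilde\eta$ are filtered white noise currents, and all encoders are positive. With thresholds $T_i^I$ and $T_j^E$, we define the offsets

$$
p_i=\frac{\mathbf F_i^{I\top}\mathbf x+\tilde\eta_i^I-T_i^I}{E_i^{II}},\qquad
q_j=\frac{\mathbf F_j^{E\top}\mathbf x+\tilde\eta_j^E-T_j^E}{E_j^{EI}} .
$$

They obey

$$
\mathrm dp_i=(\bar p_i(t)-p_i)\,\mathrm dt+\mathrm dB_i^I,\qquad
\mathrm dq_j=(\bar q_j(t)-q_j)\,\mathrm dt+\mathrm dB_j^E, \tag{1}
$$

where the drives $\bar p_i,\bar q_j$ are affine functions of the unfiltered input. We make four assumptions.

**(A1) Slopes.** For all neurons, $E_i^{IE}/E_i^{II}=a$ and $E_j^{EE}/E_j^{EI}=b$, with $a>b>0$.

**(A2) Decoders.** An excitatory spike instantly adds $d$ to $u$, and an inhibitory spike instantly adds $\omega d$ to $v$, where $\omega>0$ and $0<d\le1$. There is no additional self-reset.

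**(A3) Input and noise.** The drives are deterministic, measurable and bounded. The initial state is deterministic and subthreshold. The $B$'s form a Brownian motion with non-singular covariance. Each $B_i^I$ has variance $\sigma_I^2$ per unit time, each $B_j^E$ has variance $\sigma_E^2$, and each pair $(B_i^I,B_j^E)$ has correlation $\rho$.

**(A4) Firing order.** Fix $K\in\{1,2,\dots,\infty\}$. When a threshold is reached, the following round is repeated, in zero time, until all neurons are subthreshold. First, inhibitory spikes are fired one by one while some inhibitory neuron is at or above threshold, up to at most $K$ spikes. Then one excitatory spike is fired if some excitatory neuron is at or above threshold.

The inequality $a>b$ is the stability condition of Podlaski and Machens (2024), whose function approximator has $a=2$ and $b=1$. Thresholds and feedforward weights are arbitrary. Assumption (A3) allows independent noise, with or without a shared component. The case $K=\infty$ is the original rule that inhibition fires first. We call

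$$\lambda=K\omega$$

the *speed of inhibition*, since it bounds how fast $v$ can grow relative to $u$ while both populations fire. We vary $d$ and keep everything else fixed.

Let $p=\max_ip_i$ and $q=\max_jq_j$. We call the neurons attaining these maxima the *leaders*, and we define the gaps

$$
X=v-bu-q,\qquad Y=v-au-p. \tag{2}
$$

All excitatory neurons are subthreshold exactly when $X>0$, and all inhibitory neurons exactly when $Y>0$. By (A2), it does not matter which of several suprathreshold neurons in a population fires.

### 2.2 Contact with the excitatory boundary sets off an avalanche

There are two kinds of *event*. If $Y$ reaches zero, one inhibitory spike raises both gaps by $\omega d$, and firing stops. We call this a *solitary spike*. If $X$ reaches zero while $Y=y>0$, an excitatory spike lowers both gaps, and more spikes follow. We call this an *avalanche*. Its *size* $S$ is its number of excitatory spikes.

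**Lemma 1.** If $\lambda\le b$, an avalanche never ends. If $\lambda>b$, put $\lambda_*=\min(\lambda,a)$ and

$$
m=\frac{b\,(a-\lambda_*)}{a\,(\lambda_*-b)} . \tag{3}
$$

Then, uniformly in $y$, the size and the final gaps satisfy

$$
Sd=\frac{\lambda_*\,y}{a(\lambda_*-b)}+O(d),\qquad X^+=my+O(d),\qquad 0<Y^+\le\omega d .
$$

For every $L$ there is also a constant $c_L>0$ such that $X^+\ge c_Ld$ whenever $y\le Ld$.

The proof is in Appendix B. For $\lambda\ge a$ we have $m=0$, so every avalanche ends within $O(d)$ of the crossing. Slower inhibition lets the state overshoot, and it lands near the inhibitory boundary on the far side of the crossing.

### 2.3 The subthreshold set is a wedge

We next choose coordinates in which the noise is isotropic. Define two angles and a complex state variable by

$$
\xi=\arccos(-\rho),\qquad
\varphi=\arg\big(\sigma_I+\sigma_Ee^{i\xi}\big),\qquad
z=re^{i\theta}=\frac{X/\sigma_E+e^{i\xi}\,Y/\sigma_I}{\sin\xi}. \tag{4}
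$$

Then $0<\varphi<\xi<\pi$, and $z$ lies in the wedge $\mathcal W=\{0\le\theta\le\xi\}$. The side $\theta=0$ is the inhibitory boundary, the side $\theta=\xi$ is the excitatory boundary, and the apex is the crossing. With $g=m\sigma_I/\sigma_E$, the two events become

$$
\begin{aligned}
\text{solitary spike:}&\quad r\ \mapsto\ r+c_1d\,e^{i\varphi},\\
\text{avalanche:}&\quad re^{i\xi}\ \mapsto\ gr+O(d),\qquad Sd=c_2r+O(d),
\end{aligned} \tag{5}
$$

for fixed constants $c_1,c_2>0$. The size of an avalanche thus measures how far from the crossing the state was caught.

## 3 The angles of the wedge set the avalanche exponent

### 3.1 The speed of inhibition separates three regimes

Fix a time window $(t_0,t_0+1]$ with $t_0\ge1$. Let $\Lambda(n)$ be the expected number of avalanches of size at least $n$ in this window. Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the network, but never on $d$, $n$ or $t_0$, so our estimates can be summed over longer recordings.

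We define the critical speed

$$
\lambda_c=\frac{ab\,(1+m_c)}{b+a\,m_c},\qquad m_c=\frac{\sigma_E}{\sigma_I}\,e^{-\xi\cot\varphi}. \tag{6}
$$

It satisfies $b<\lambda_c<a$. For $\lambda>b$, the condition $\lambda>\lambda_c$ is equivalent to $g<e^{-\xi\cot\varphi}$.

**Theorem.** Assume (A1)–(A4).

**(i)** If $\lambda>\lambda_c$, the equation

$$
\sin(\varphi-\kappa\xi)=g^{\kappa}\sin\varphi \tag{7}
$$

has exactly one solution $\kappa\in(0,\varphi/\xi]$. There are constants $\gamma,d_0>0$ such that, for all $d\le d_0$ and $1\le n\le1/d$,

$$
\Lambda(n)=(nd)^{-\kappa}\Big[A+O\big(n^{-\gamma}+(nd)^{\gamma}\big)\Big]. \tag{8}
$$

The amplitude $A=A(d,t_0)$ does not depend on $n$ and satisfies $c\le A\le C$.

**(ii)** If $b<\lambda\le\lambda_c$, then for every $\beta>0$ and all sufficiently small $d$,

$$
c\le\Lambda(n)\le C_\beta\,d^{-\beta}\qquad\text{for }1\le n\le c/d .
$$

**(iii)** If $\lambda\le b$, an avalanche never ends.

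In regime (i), Eq. (8) and the monotonicity of $\Lambda$ give

$$
\Lambda(1)\asymp d^{-\kappa},\qquad \Lambda(n)/\Lambda(1)\asymp n^{-\kappa}\quad(1\le n\le c/d),
$$

where $\asymp$ means equality up to constant factors. Most avalanches are therefore small. Most excitatory spikes, however, belong to large ones. Their expected number is $\sum_n\Lambda(n)\ge c/d$, and avalanches of size at most $n\le 1/d$ contribute only $O\big((nd)^{1-\kappa}/d\big)$.

### 3.2 With fast inhibition, the noise determines the exponent

If $\lambda\ge a$, and in particular if inhibition fires first, then $g=0$ and

$$
\kappa=\frac{\varphi}{\xi}. \tag{9}
$$

Given $\sigma_E/\sigma_I$ and $\rho$, this value is independent of the slopes, the input and the number of neurons. Note that $\sigma_E$ and $\sigma_I$ measure each neuron's noise relative to the strength of the inhibition it receives.

For uncorrelated populations, Eq. (9) reads $\kappa=\frac2\pi\arctan(\sigma_E/\sigma_I)$, which takes every value in $(0,1)$. If $\sigma_E=\sigma_I$, then $\varphi=\xi/2$, and so $\kappa=1/2$ for every correlation $\rho$. Size exponents are usually quoted for histograms rather than tails. In that convention the exponent is $1+\kappa$, and equal jitter gives $3/2$.

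### 3.3 Slower inhibition flattens the power law

For $\lambda_c<\lambda<a$, the exponent increases continuously with $\lambda$, from $0$ to $\varphi/\xi$ (Section 4.2). As an example, take $a=2$, $b=1$ and uncorrelated noise of equal amplitudes. Avalanches terminate as soon as $\lambda>1$, but the exponent is positive only for

$$
\lambda>\lambda_c=\frac{2\,(1+e^{-\pi/2})}{1+2e^{-\pi/2}}\approx1.71,
$$

and it reaches $1/2$ at $\lambda=2$.

The following intuition is not used in the proof. An avalanche multiplies the distance from the crossing by $g$. Diffusing back to the excitatory side then raises the logarithm of this distance by $\xi\cot\varphi$ on average. Successive avalanches tend to shrink exactly when $\log g+\xi\cot\varphi<0$.

## 4 A balance of jumps yields the power law

We now prove the theorem. Part (iii) is contained in Lemma 1, so we assume $\lambda>b$. The following estimates are proved in Appendix C. We write $\mathcal F_t$ for the history up to time $t$.

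**Lemma 2.**

(a) Events do not accumulate. On the window, both $\sup r$ and $d$ times the number of spikes have bounded moments of every order.

(b) Between events, $\mathrm dz=\mathrm dW+\mathrm d\Xi$, where $W$ is a standard planar Brownian motion and $|\mathrm d\Xi|\le C(1+r)\,\mathrm dt+C\,\mathrm d\ell$. The process $\ell$ is continuous and non-decreasing, and it grows only when two neurons tie for the lead. For $0\le\alpha<1$,

$$
\mathbb E\int_{t_0}^{t_0+1}r^{-\alpha}\,(\mathrm dt+\mathrm d\ell)\le C_\alpha .
$$

(c) For $t\ge1$, $0<h\le1$ and $R>0$, we have $\mathbb P(r(t)\le R\mid\mathcal F_{t-h})\le C_hR$.

(d) For every $\varepsilon>0$, the following has probability at least $c_\varepsilon>0$: at time $t_0+\frac12$, we have $r\le\varepsilon$, and each leader's offset exceeds all others in its population by at least $1$. Also, with probability at least $c$, the window contains an avalanche with $y\ge1$.

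### 4.1 The jumps of a harmonic function nearly cancel

For a function $f$ on the wedge, let $[f]=f(z^+)-f(z^-)$ be its jump at an event. We define

$$
J(f)=\mathbb E\sum_{\text{events in the window}}[f].
$$

In statements about an event, $r$ denotes $|z^-|$.

**Lemma 3.** Let $f$ be continuous on $\mathcal W$ and smooth away from the apex, with $|\nabla f|\le\Gamma r^{\alpha-1}$ for some $0<\alpha<1$. If $f$ is real and subharmonic, then $J(f)\le C\Gamma$. If $f$ is harmonic, possibly complex-valued, then $|J(f)|\le C\Gamma$. The constant is uniform for $\alpha$ in compact subsets of $(0,1)$.

**Proof.** Integrating along segments gives

$$
|f(z)-f(z')|\le C\Gamma|z-z'|^\alpha . \tag{10}
$$

For $\epsilon>0$ and $z\in\mathcal W$ we have $|z+\epsilon|\ge c\max(r,\epsilon)$, since $\xi<\pi$. Thus $f(\cdot+\epsilon)$ is smooth on $\mathcal W$, and its gradient is both bounded and at most $C\Gamma r^{\alpha-1}$.

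Apply Itô's formula to this function. The stochastic integral has mean zero and the Laplacian term is non-negative. By Lemma 2(a,b),

$$
J\big(f(\cdot+\epsilon)\big)\le C\Gamma\,\mathbb E\sup r^\alpha+C\Gamma\,\mathbb E\int r^{\alpha-1}|\mathrm d\Xi|\le C\Gamma .
$$

We may let $\epsilon\to0$ by Eq. (10), since the number of events is integrable. For harmonic $f$, apply the result to $\pm\operatorname{Re}f$ and $\pm\operatorname{Im}f$. ∎

### 4.2 One harmonic function is insensitive to both kinds of event

For complex $s$ with $0<\operatorname{Re}s<1$, define

$$
f_s=r^s\sin(\varphi-s\theta),\qquad \chi(s)=\sin(\varphi-s\xi)-g^s\sin\varphi ,
$$

with $0^s=0$. Functions of this form are standard for reflected diffusions in wedges (Varadhan and Williams, 1985). Each $f_s$ is harmonic. On the inhibitory side, its derivative in the direction $e^{i\varphi}$ is

$$
\cos\varphi\cdot sr^{s-1}\sin\varphi-\sin\varphi\cdot sr^{s-1}\cos\varphi=0 .
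$$

Furthermore, $f_s(gr)-f_s(re^{i\xi})=-\chi(s)r^s$.

Put $\alpha=\operatorname{Re}s$ and $\Gamma(s)=(1+|s|)^2e^{\xi|\operatorname{Im}s|}$. The first and second derivatives of $f_s$ are bounded by $C\Gamma(s)r^{\alpha-1}$ and $C\Gamma(s)r^{\alpha-2}$. Hence Eq. (5) gives

$$
\begin{aligned}
\text{solitary spike:}&\quad \big|[f_s]\big|\le C\Gamma(s)\,d^\alpha(1+r/d)^{\alpha-2},\\
\text{avalanche:}&\quad \big|[f_s]+\chi(s)r^s\big|\le C\Gamma(s)\,d^\alpha .
\end{aligned} \tag{11}
$$

Here we used Taylor's formula for solitary spikes with $r\ge2c_1d$, and Eq. (10) for all other events.

We now locate the real zeros of $\chi$. If $g=0$, then $\chi$ is positive on $(0,\varphi/\xi)$ and has a simple zero at $\varphi/\xi$. If $g>0$, then $\chi(\varphi/\xi)<0$, and on $(0,\varphi/\xi)$ the sign of $\chi(\alpha)$ is that of

$$
\log\frac{\sin(\varphi-\alpha\xi)}{\sin\varphi}-\alpha\log g .
$$

This function is strictly concave. It vanishes at $\alpha=0$ with slope $-\xi\cot\varphi-\log g$, and it tends to $-\infty$ at $\varphi/\xi$.

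For $\lambda>\lambda_c$, Eq. (7) therefore has a unique solution $\kappa\in(0,\varphi/\xi]$. This zero is simple, and $\chi>0$ on $(0,\kappa)$. For $\lambda\le\lambda_c$, we have $\chi<0$ on $(0,\varphi/\xi)$. Concavity also shows that $\kappa$ decreases continuously from $\varphi/\xi$ to $0$ as $g$ increases from $0$ to $e^{-\xi\cot\varphi}$.

We will need versions of $f_\alpha$ that satisfy strict inequalities. For real $\alpha\in(0,1)$ with $\chi(\alpha)\ne0$, set

$$
H_\alpha=-\operatorname{sgn}(\chi(\alpha))\,f_\alpha+\epsilon\,r^\alpha e^{2\theta/\sin\varphi}.
$$

The added term has a positive Laplacian. On the inhibitory side, its derivative in the direction $e^{i\varphi}$ is $\epsilon(\alpha\cos\varphi+2)r^{\alpha-1}$. For a small fixed $\epsilon>0$ we thus have

$$
\Delta H_\alpha\ge cr^{\alpha-2},\qquad
\partial_{e^{i\varphi}}H_\alpha\big|_{\theta=0}\ge cr^{\alpha-1},\qquad
H_\alpha(gr)-H_\alpha(re^{i\xi})\ge cr^\alpha . \tag{12}
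$$

If $\lambda>\lambda_c$ and $\alpha<\kappa$, then $f_\alpha\ge cr^\alpha$ throughout the wedge. In that case we also take $\epsilon$ small enough that $-H_\alpha\ge cr^\alpha$.

### 4.3 The balance limits the number of avalanches

The errors in Eq. (11) are controlled by the weighted count

$$
N_*=\Lambda(1)+\mathbb E\sum_{\text{solitary spikes}}(1+r/d)^{-1}.
$$

**Lemma 4.** Let $\beta=\kappa$ if $\lambda>\lambda_c$, and let $\beta\in(0,\varphi/\xi)$ be arbitrary if $\lambda\le\lambda_c$. Then $N_*\le Cd^{-\beta}$.

**Proof.** In the first case put $\alpha=\kappa/2$ and $H=f_\kappa+H_\alpha$. In the second put $\alpha=\beta$ and $H=H_\alpha$. In both cases $H$ is subharmonic and tends to $+\infty$ along the inhibitory side.

We evaluate these functions at $\zeta=z/d$. By Eqs. (10)–(12) and Taylor's formula, both $H(\zeta)$ and $H_\alpha(\zeta)$ increase at an avalanche by at least $c|\zeta^-|^\alpha-C$. At a solitary spike with large $|\zeta^-|$, both increase by at least $c|\zeta^-|^{\alpha-1}-C|\zeta^-|^{\beta-2}$. Hence there is an $L\ge1$ such that, whenever $|\zeta^-|\ge L$, both functions increase by at least $c$ at an avalanche and by at least $c/|\zeta^-|$ at a solitary spike.

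Fix a smooth convex function $\Phi\ge 0$ that vanishes exactly on $(-\infty,0]$ and has slope one on $[1,\infty)$. Composition with $\Phi$ preserves subharmonicity. We apply Lemma 3 three times.

*Distant solitary spikes.* Events with $|\zeta^-|<L$ start and end in a fixed disc around the apex, of radius at least $1$. Choose $h_0$ larger than $H$ on this disc, and consider $d^\beta\Phi(H(z/d)-h_0)$. Its gradient is at most $Cr^{\beta-1}$, and none of its jumps is negative. Choose $L'\ge L$ such that $H\ge h_0+1$ on the inhibitory side beyond $L'$. Lemma 3 gives

$$
\mathbb E\sum_{\text{solitary},\ |\zeta^-|\ge L'}|\zeta^-|^{-1}\le Cd^{-\beta}. \tag{13}
$$

*Events near the apex.* Fix $1<\alpha'<\pi/\xi$, regard $X$ as a linear function on the plane, and set

$$
G(\zeta)=X(\zeta)-\epsilon'|\zeta|^{\alpha'}\cos\big(\alpha'(\theta-\xi/2)\big),\qquad \epsilon'>0.
$$

This function is harmonic. The cosine is bounded below by a positive constant, so $G\le0$ on the excitatory side and outside a bounded set.

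By Lemma 1, every event with $|\zeta^-|<L'$ raises $X(\zeta)$ by at least a constant $c'>0$. For small $\epsilon'$, such an event satisfies $G(\zeta^+)\ge\max(G(\zeta^-),0)+c'/2$. It therefore raises $\Phi(G)$ by at least $\Phi(c'/2)$.

No avalanche lowers $\Phi(G)$, since avalanches start where it is zero. A solitary spike with $|\zeta^-|\ge L'$ lowers it by at most $C/|\zeta^-|$, since $\Phi(G)$ is non-negative, bounded, and has bounded support. The gradient of $d^\beta\Phi(G(z/d))$ is at most $Cr^{\beta-1}$. Lemma 3 and Eq. (13) yield

$$
\mathbb E\,\#\{\text{events with }|\zeta^-|<L'\}\le Cd^{-\beta}. \tag{14}
$$

*Distant avalanches.* Apply Lemma 3 to $H_\alpha(z)=d^\alpha H_\alpha(z/d)$. Only events with $|\zeta^-|<L$ can lower this function, each by at most $Cd^\alpha$. Every other avalanche raises it by at least $cd^\alpha$. By Eq. (14), the expected number of these avalanches is at most $Cd^{-\alpha}+Cd^{-\beta}\le Cd^{-\beta}$.

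The three estimates together bound $N_*$. ∎

Lemma 4 gives the upper bound in part (ii) of the theorem. The lower bound follows from Lemmas 1 and 2(d). From now on we assume $\lambda>\lambda_c$.

### 4.4 A single pole produces the power law

Let $\nu$ be the expected counting measure of the radii at which avalanches start in the window. Its Mellin transform $M(s)=\int r^s\,\mathrm d\nu$ converges absolutely for $0<\operatorname{Re}s<1$, by Lemma 2(a). Summing over events gives

$$
\chi(s)M(s)=Q(s)-J(f_s), \tag{15}
$$

where $Q(s)$ is the expected sum of the quantities bounded in Eq. (11). It is analytic by dominated convergence. Lemmas 3 and 4 give, uniformly on closed substrips,

$$
|J(f_s)|\le C\Gamma(s),\qquad |Q(s)|\le C\Gamma(s)\,d^{\operatorname{Re}s-\kappa}. \tag{16}
$$

On the line $\operatorname{Re}s=\kappa$, the only zero of $\chi$ is $\kappa$ itself, because there

$$
|\sin(\varphi-s\xi)|^2=|g^s\sin\varphi|^2+\sinh^2(\xi\operatorname{Im}s).
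$$

Moreover, $|\chi(s)|\ge ce^{\xi|\operatorname{Im}s|}$ for large $|\operatorname{Im}s|$. We can therefore fix $\delta>0$, with $0<\kappa-\delta$ and $\kappa+\delta<1$, such that $\kappa$ is the only zero in the strip $|\operatorname{Re}s-\kappa|\le\delta$. On the edges of this strip, and inside it for large $|\operatorname{Im}s|$, we have $\Gamma(s)/|\chi(s)|\le C(1+|s|)^2$.

To invert the transform we use a smoothed step. Let $U$ be the sum of four independent uniform variables on $[-\frac14,\frac14]$, and let

$$
k(w)=\mathbb Ee^{wU}=\Big(\frac{\sinh(w/4)}{w/4}\Big)^4 .
$$

For $0<h\le2$, the function $\Psi_h(x)=\mathbb P(\log x+hU>0)$ vanishes for $x\le e^{-h}$ and equals one for $x\ge e^h$. It satisfies $\int_0^\infty\Psi_h(x)x^{-s-1}\mathrm dx=k(hs)/s$. Mellin inversion and Eq. (15) give

$$
\int\Psi_h(r/R)\,\mathrm d\nu=\frac1{2\pi i}\int_{\operatorname{Re}s=\kappa-\delta}\frac{Q(s)-J(f_s)}{\chi(s)}\,R^{-s}k(hs)\,\frac{\mathrm ds}{s}.
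$$

In the strip, $|k(hs)|\le C(1+h|s|)^{-4}$. The integral of $(1+|s|)|k(hs)|$ along a vertical line is thus $O(h^{-2})$.

By Eq. (16), the term containing $J$ is $O(h^{-2}R^{-\kappa+\delta})$. In the term containing $Q$, we move the contour to $\operatorname{Re}s=\kappa+\delta$. The horizontal pieces vanish in the limit, since the integrand is $O(|s|^{-3})$. The new line contributes $O(h^{-2}d^\delta R^{-\kappa-\delta})$, and the pole contributes

$$
A_0R^{-\kappa}k(h\kappa),\qquad A_0=-\frac{Q(\kappa)}{\kappa\,\chi'(\kappa)} .
$$

The number $A_0$ is real, and $|A_0|\le C$ by Eq. (16).

The indicator of $r\ge R$ lies between $\Psi_h(e^{-h}r/R)$ and $\Psi_h(e^hr/R)$. Therefore

$$
R^\kappa\,\nu[R,\infty)=A_0+O\Big(h+h^{-2}\big(R^\delta+(d/R)^\delta\big)\Big).
$$

Choosing $\gamma=\delta/3$ and $h=R^\gamma+(d/R)^\gamma$, we obtain

$$
\nu[R,\infty)=R^{-\kappa}\Big[A_0+O\big(R^\gamma+(d/R)^\gamma\big)\Big]\qquad(d\le R\le1). \tag{17}
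$$

### 4.5 The amplitude does not vanish

It remains to bound $A_0$ from below. The idea is that the state is unlikely to escape from the apex without producing many avalanches on the way.

**Lemma 5.** For all sufficiently small $d$, we have $A_0\ge c$.

**Proof.** Fix $\alpha\in(\kappa-\gamma,\kappa)$. For small $R>0$, set $P_R(z)=-H_\alpha(z+R)$. Then

$$
cr^\alpha\le P_R\le C(r+R)^\alpha,\qquad|\nabla P_R|\le CR^{\alpha-1},
$$

with constants independent of $R$. We take $d\le cR$. By Eqs. (10) and (12), there are constants $r_0>0$ and $L\ge1$ for which three statements hold.

First, if $r,R\le r_0$ and $\ell$ is not growing, the drift of $P_R(z)$ is at most $-c|z+R|^{\alpha-2}+C|z+R|^{\alpha-1}\le0$.

Second, a solitary spike has $[P_R]\le-cd(r+R)^{\alpha-1}+Cd^2(r+R)^{\alpha-2}\le0$.

Third, an avalanche with $r\ge LR$ has $[P_R]\le-cr^\alpha+CR^\alpha\le0$. Any other avalanche has $[P_R]\le CR^{\alpha-1}(r+d)$.

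Let $t_*=t_0+\frac12$, and work on the first event of Lemma 2(d), with $\varepsilon<r_0$. Let $t^\dagger$ be the first later time at which $r\ge r_0$ or a leader's advantage falls to $\frac12$, capped at $t_*+h$.

By Eq. (1), we can fix $h\le\frac12$ so small that an advantage falls to $\frac12$ by time $t_*+h$ with conditional probability at most $\frac14$. By Lemma 2(c), we can then fix $r_1\le r_0$ such that $r(t_*+h)\le r_1$ with conditional probability at most $\frac14$. Thus $r(t^\dagger)\ge r_1$ with conditional probability at least $\frac12$, and

$$
\mathbb E\big[P_R(z(t^\dagger))\mid\mathcal F_{t_*}\big]\ge c_3 ,
$$

where $c_3>0$ is independent of $\varepsilon$ and $R$. Now fix $\varepsilon$ so small that $P_R(z(t_*))\le c_3/2$ for all $R\le\varepsilon$.

On this event, $P_R$ gains at least $c_3/2$ in conditional mean between $t_*$ and $t^\dagger$. By Itô's formula, only avalanches with $r<LR$ can supply the gain. The event has probability at least $c_\varepsilon$, so

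$$
\int_{r<LR}(r+d)\,\mathrm d\nu\ge cR^{1-\alpha}.
$$

On the other hand, for $LR\le1$, Lemma 4 and Eq. (17) bound the same integral by

$$
2d\,\Lambda(1)+\int_d^{LR}\nu[x,\infty)\,\mathrm dx\le\frac{A_0(LR)^{1-\kappa}}{1-\kappa}+CR^{1-\kappa+\gamma}+Cd^\gamma ,
$$

where we used $\kappa+\gamma<1$. Comparing the two bounds gives

$$
A_0\ge cR^{\kappa-\alpha}-CR^\gamma-Cd^\gamma R^{\kappa-1}.
$$

Since $\kappa-\alpha<\gamma$, the lemma follows by first fixing a small $R$ and then taking $d$ small. ∎

We can now finish part (i). By Eq. (5), $\Lambda(n)$ lies between the values of $\nu[R,\infty)$ at $R=(n\pm C)d/c_2$. For $n\ge C$ and $nd\le c$, Eq. (17) therefore gives Eq. (8) with $A=c_2^\kappa A_0$. For the remaining $n\le1/d$, the error allowed in Eq. (8) is of order one, so we only need $\Lambda(n)\le C(nd)^{-\kappa}$. This follows from Lemma 4 for bounded $n$, and from monotonicity for $nd>c$. The theorem is proved. ∎

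## 5 Discussion

We have shown that a stable boundary crossing can generate scale-free bursts. Near the crossing, the subthreshold set is a wedge, the noise dominates the leak, and avalanches displace the state in proportion to its distance from the apex. None of these ingredients has a characteristic scale. The recurrent gain therefore needs no tuning, and the exponent reflects the noise and the speed of inhibition.

Several other routes to avalanche power laws are known. Networks of non-leaky excitatory neurons give the exponent $3/2$ at a critical coupling (Eurich et al., 2002), which dynamic synapses can maintain (Levina et al., 2007). Avalanche-like statistics without a critical point appear in balanced stochastic networks (Benayoun et al., 2010) and in irregular network states (Touboul and Destexhe, 2017). Continuously varying exponents have been found in simulated EI networks (Dalla Porta and Copelli, 2019) and derived for a one-dimensional Langevin equation with external drive (di Santo et al., 2017). Closest to our setting, Safavi et al. (2024) found signatures of criticality in simulations of noisy efficient-coding networks. Their model differs from ours, and we do not claim to explain their exponents. We are not aware of an earlier proof of an avalanche law like Eq. (8) for a leaky EI network, or of the critical speed in Eq. (6).

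Mathematically, the ratio $\varphi/\xi$ is the classical escape exponent of Brownian motion in a wedge with one obliquely reflecting side and one absorbing side. It can be read off from the harmonic functions of Varadhan and Williams (1985). For uncorrelated noise, it is twice the persistence exponent for the order of two Brownian maxima (Ben-Naim and Krapivsky, 2014; Randon-Furling, 2015). Those exponents describe a single excursion, whereas our theorem counts all avalanches of a recurrent network, including their dependence through overshoot. The quadrant limit theorem of Atar and Budhiraja (2024) assumes that both sides push inward, which fails at the excitatory boundary. Jumps along a boundary also arise from tangential reflection (Burdzy et al., 2017).

Our proof borrows three further ideas. Eq. (7) is a moment condition of the kind that governs multiplicative recursions (Kesten, 1973; Goldie, 1991). Perturbed harmonic functions are a standard tool for random walks in a quadrant (Aspandiiarov et al., 1996). The contour shift follows the usual treatment of corner singularities (Kondrat'ev, 1967).

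The result has clear limits. The number of neurons is fixed as $d\to0$, so the scaling range requires jitter that is large compared with a single postsynaptic potential, and firing rates are of order $1/d$. We describe expected tail counts, not the probability of each individual size. Our avalanches take no time, so we obtain no duration exponent. We also omit the additional self-reset used in the noisy simulations of Podlaski and Machens (2024), so the theorem does not contradict the asynchronous activity seen there. For a single EI pair, a reset proportional to $d$ merely changes the encoders, and the theorem still applies if the new slopes satisfy $a>b>0$. Resets in larger populations, heterogeneous slopes and finite synaptic time constants remain open.

## Appendix

### A Reference table of symbols

| Symbol | Description |
|---|---|
| $a,\ b$ | Slopes of the inhibitory and excitatory boundaries |
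| $d,\ \omega d$ | Sizes of the excitatory and inhibitory decoders |
| $\lambda,\ \lambda_c$ | Speed of inhibition and its critical value |
| $\sigma_E,\ \sigma_I,\ \rho$ | Amplitudes and correlation of the jitter |
| $X,\ Y$ | Gaps to the excitatory and inhibitory boundaries |
| $\xi,\ \varphi$ | Wedge angle and direction of an inhibitory spike |
| $m,\ g$ | Overshoot factor in gap and wedge coordinates |
| $\Lambda(n),\ \kappa$ | Expected number of avalanches of size at least $n$, and its exponent |

### B The course of a single avalanche

**Proof of Lemma 1.** Let $v_n$ be the total increase of $v$ after the batch of inhibitory spikes that follows the $n$-th excitatory spike, with $v_0=0$. At that point the gaps are

$$X=v_n-b\,nd,\qquad Y=y+v_n-a\,nd.$$

Let $\hat v_n$ be the smallest non-negative multiple of $\omega d$ that exceeds $a\,nd-y$. This sequence is non-decreasing, and (A4) gives

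$$
v_n=\min(v_{n-1}+\lambda d,\ \hat v_n)=\min_{0\le j\le n}\big(\hat v_j+(n-j)\lambda d\big),
$$

which means $v_n=\hat v_n$ if $\lambda=\infty$. The size $S$ is the first $n\ge1$ with $v_n>b\,nd$. If $\lambda\le b$, then $v_n\le\lambda nd\le b\,nd$, and there is no such $n$.

Now let $\lambda>b$. If $a\,nd<y$, then $v_n=0$ and the avalanche continues. If $a\,nd\ge y$, every term in the minimum is at least $\lambda_*(nd-y/a)$. This bound is attained up to $O(d)$ by $j=n$ when $\lambda\ge a$, and by the largest $j$ with $a\,jd<y$ when $\lambda<a$. Hence

$$
v_n-b\,nd=(\lambda_*-b)\,nd-\lambda_*y/a+O(d),
$$

which gives the formula for $S$.

After the last excitatory spike, inhibition continues until the total increase is $\hat v_S$. Thus $0<Y^+\le\omega d$, and

$$X^+=Y^+-y+(a-b)Sd=my+O(d).$$

If $y\le Ld$, the numbers of both kinds of spike are bounded in terms of $L$. Then $X^+/d=\hat v_S/d-bS$ lies in a finite set of positive numbers that does not depend on $d$. ∎

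### C Estimates for the noisy boundaries

We use Itô's and Tanaka's formulas, Lévy's characterization and Girsanov's theorem in their standard forms (Revuz and Yor, 1999).

**Proof of Lemma 2(a).** Put

$$
Z(t)=1+\sup_{s\le t}e^{-(t-s)}\Big(\max_i|p_i(s)|+\max_j|q_j(s)|\Big).
$$

By Eq. (1), the suprema of the offsets over unit intervals have uniformly bounded moments. Summing a geometric series, so does the supremum of $Z$ over any unit interval.

The quantity $v-au=Y+p$ decays exponentially between events. Just after an event, its absolute value is at most $|p|+\omega$. Hence $|v-au|$ and $Y$ are at most $CZ$.

The readout $u$ jumps only at avalanches, after which $(a-b)u=X^+-Y^++q-p\le CZ$ by Lemma 1. Since $e^{-(t-s)}Z(s)\le Z(t)$ for $s\le t$, it follows that $u$, $v$ and $r$ are at most $CZ$ at all times.

The sum of the jumps of $u$ over an interval equals its net change plus $\int u\,\mathrm dt$, and the same holds for $v$. So $d$ times the number of spikes in a unit interval is at most $C\sup Z$. This also rules out an accumulation of events. ∎

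**Proof of Lemma 2(b,c).** Almost surely, no three offsets of one population coincide at a positive time. Indeed, on bounded intervals two of their differences have a law equivalent to that of a non-degenerate planar Brownian motion, which does not hit points. Locally, $q$ is thus the maximum of at most two offsets, and Tanaka's formula gives

$$
\mathrm dq=\sum_j\mathbf 1_{\{q_j=q\}}\,\mathrm dq_j+\tfrac12\sum_{j<j'}\mathbf 1_{\{q_j=q_{j'}=q\}}\,\mathrm dL^{jj'},
$$

where $L^{jj'}$ is the local time of $q_j-q_{j'}$ at zero. The same holds for $p$. Let $\ell$ be the sum of all these local-time terms. By Tanaka's formula, each local time has a bounded expected increase over the window.

By (A3), the martingale parts of $q$ and $p$ have quadratic variations $\sigma_E^2t$ and $\sigma_I^2t$ and covariation $\rho\sigma_E\sigma_It$, whichever neurons lead. Lévy's characterization and Eqs. (2) and (4) give the decomposition in (b).

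Every event raises $X$, so $e^t(v-bu)$ is non-decreasing. Also, $v-bu\ge q$. Let $\psi$ be one of the processes $q_j$ or $(q_j+q_{j'})/2$. Whenever $\psi(t)=q(t)$, we obtain

$$
X(t)\ge D_\psi(t,h):=\sup_{0\le\tau\le h}\big(e^{-\tau}\psi(t-\tau)-\psi(t)\big). \tag{18}
$$

By Eq. (1), the expression in the supremum depends only on the noise increments in $[t-h,t]$. In the time variable $(1-e^{-2\tau})/2$, it is a non-degenerate Brownian motion with bounded drift, started at zero. The maximum of a Brownian motion with constant drift over a fixed interval has a bounded density. Comparison with such a motion gives

$$\mathbb P(D_\psi(t,h)\le R)\le C_hR.$$

Summing over $\psi=q_j$ gives $\mathbb P(X(t)\le R\mid\mathcal F_{t-h})\le C_hR$. Since $r\ge X/\sigma_E$, this proves (c). It also gives $\mathbb E D_\psi(t,1)^{-\alpha}\le C_\alpha$ for $\alpha<1$, and hence the bound on the $\mathrm dt$ integral in (b).

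For the $\mathrm d\ell$ integral we use independence. At an inhibitory tie $p_i=p_{i'}$, we bound $X^{-\alpha}$ by $\sum_jD_{q_j}(t,1)^{-\alpha}$. Each $q_j$ is independent of $p_i-p_{i'}$, since these processes are jointly Gaussian and uncorrelated by (A3). At an excitatory tie $q_j=q_{j'}=q$, we use Eq. (18) with $\psi=(q_j+q_{j'})/2$. This process is independent of $q_j-q_{j'}$, because the two variances agree.

In both cases the relevant local time $L$ is independent of $\psi$, so

$$
\mathbb E\int D_\psi(t,1)^{-\alpha}\,\mathrm dL=\int\mathbb E\big[D_\psi(t,1)^{-\alpha}\big]\,\mathrm d\,\mathbb EL\le C_\alpha .\qquad∎
$$

**Proof of Lemma 2(d).** By (a) and (b), the finite-variation part of $Y$, including its jumps, has bounded expected variation on the window. Take a smooth convex $f$ with $f''=1$ on $[0,R]$ and $|f'|\le2R$. Itô's formula for $f(Y)$ gives

$$
\int_{t_0}^{t_0+1}\mathbb P(Y(t)\le R)\,\mathrm dt\le CR .
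$$

Consider the vector of all individual gaps, $v-bu-q_j$ and $v-au-p_i$. We combine the last estimate, for a small fixed $R$, with the bound on $\mathbb P(X\le R)$ and the moment bounds. This yields a deterministic time $t_1\in[t_0,t_0+\frac14]$ at which, with probability at least $\frac12$, the gap vector lies in a fixed compact subset of the open positive orthant.

Until the next event, the gap vector coincides with a freely evolving Ornstein–Uhlenbeck process with non-singular noise and bounded forcing. Consider any bounded path of bounded speed that starts at its current value. By Girsanov's theorem, the free process stays within any fixed distance of this path until time $t_0+1$, with probability bounded below uniformly.

For the first claim, take a straight path that ends at time $t_0+\frac12$ with one sufficiently small positive gap in each population and all other gaps equal to $3$. A narrow tube around this path stays inside the orthant, so no event intervenes.

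For the second claim, move all gaps to $2$ by time $t_0+\frac12$. Then lower the excitatory gaps to $-1$ by time $t_0+1$, keeping the inhibitory gaps fixed. Within a narrow tube around this path, the first event is an avalanche with $y\ge1$. ∎
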